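\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{\bf Lemma}
\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Remark}{Remark}

\def\Pr{\mathbf{Pr}}
\def\E{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tDelta}{\tilde{\Delta}}
\newcommand{\src}{\theta}

\begin{document}

\title{A Short Proof of the Age Distribution Formula\\ for Preemptive Memoryless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a finite network with one Poisson source, independent exponential service times, and nodes that always keep the freshest packet. Nasser, Issa and Abou-Faycal showed that the stationary age of information at a node, or at a set of nodes, is distributed as the length of a shortest path with independent exponential edge weights. Their proof uses recursions for moment-generating functions. A later proof by Maranzatto and Michelen uses time reversal, Dijkstra's algorithm and the strong Markov property. In this paper, we give a proof that needs none of these tools. We replace the Poisson clocks of the network by exponential delays, one edge at a time. Given the other edges, an edge matters only through one interval of time, and a clock misses this interval exactly as often as a delay exceeds its length. The same proof applies when the links instantaneously copy packets at the points of independent stationary point processes.
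\end{abstract}

\section{Introduction}

A monitor that follows a remote source through a network always acts on information from the past. Age of information (AoI) measures this lag \cite{KYG}. If the freshest update available to the monitor at time $t$ carries the timestamp $g(t)$, then its age is
$$\Delta(t)=t-g(t)\,.$$
One is interested in the average of $\Delta(t)$ and, more generally, in its stationary distribution. We refer to \cite{Survey} for a survey.

Multihop networks with exponential service times have received particular attention. Bedewy \emph{et al.} \cite{BSS} proved that preempting old packets in favor of fresh ones is age optimal in such networks. Under this policy, Yates found the age distribution in line networks \cite{YatesMoments}, and a recursion for the average age in general networks \cite{YatesGossip}. Nasser, Issa and Abou-Faycal \cite{NIA} then determined the distribution in general: it is that of a shortest-path length with independent exponential weights. They derive a recursion, over subsets of nodes, for the moment-generating functions of the ages, and verify that the shortest-path lengths obey the same recursion.

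The simplest proof that we know of, and the work closest to ours, is due to Maranzatto and Michelen \cite[Thm.~2]{MM}, who also obtain the distribution at finite times. They first express the age through time-respecting paths. They then reverse time and explore the network with Dijkstra's algorithm, building the edge weights as the exploration proceeds. The strong Markov property shows that these weights are independent exponentials, and an induction over the iterations shows that they give the right distances. The second part is a form of the classical equivalence between Richardson's growth model \cite{Richardson} and exponential first-passage percolation. The result was used in \cite{MU} to rederive recursions for the moments of the age.

In this paper, we keep the time-respecting paths of \cite{MM}, which go back to the graphical method of Harris \cite{Harris}, and we replace everything after them by one conditional probability computation (Lemma~\ref{lem:swap}). Apart from independence between edges, it uses only the identity
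\begin{equation}\label{eq:void}
\Pr[\Pi\cap W=\varnothing]=\exp(-\mu\ell)=\Pr[S>\ell]\,,
\end{equation}
where $\Pi$ is a Poisson process of rate $\mu$, $W$ is a fixed interval of length $\ell$, and $S$ is exponential of rate $\mu$. There is no exploration, no stopping time and no reversal of time, and we never have to prove that constructed weights are independent.

Exchanging independent inputs one at a time is an old device, due to Lindeberg \cite{Lindeberg}. McDiarmid \cite{McDiarmid} and Kuulasmaa \cite{Kuulasmaa} used it to compare percolation models, and our argument is in their spirit. Our contribution is to apply it to networks that mix clocks and delays, where each exchange reduces to \eqref{eq:void}.

\section{Main Result}

We adopt the setting and the notation of \cite{NIA}.

\begin{Definition}[Single-Source Network]
A single-source network (SSN) is a finite directed graph $G=(V,E)$ without self loops, with a rate $\mu_e>0$ on each edge, in which exactly one node $\src$ has no incoming edge and every node can be reached from $\src$.
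\end{Definition}

\paragraph{{\bf Model}}
Packets are created at $\src$ at the points of a Poisson process of rate $\lambda>0$. A node $v$ stores only the freshest packet that it has seen. The timestamp of this packet is $g_v(t)$, and the age at $v$ is $\Delta_v(t)=t-g_v(t)$. Each edge $e=(u,w)$ keeps sending the packet stored at $u$ to $w$, with independent exponential service times of rate $\mu_e$. A fresher arrival at $u$ preempts the packet in service. The initial timestamps $g_v(0)\in[-\infty,0]$ are arbitrary, with $-\infty$ standing for an empty buffer.

\paragraph{{\bf Notation}}
$\mathrm{Exp}(\mu)$ is the exponential distribution of rate $\mu$, and $\mathcal{P}(u\to v)$ is the set of directed paths from $u$ to $v$. The vector $(\Delta_v)_{v\in V}$ has the stationary distribution of the ages.\footnote{The existence of this distribution is part of the setting of \cite{NIA}. For completeness, Appendix~\ref{app:stationary} proves existence, uniqueness and ergodicity.}

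\begin{Theorem}[{\cite[Thm.~1]{NIA}}]\label{thm:main}
Let $G$ be an SSN. Let $\tDelta_\src\sim\mathrm{Exp}(\lambda)$ and $S_e\sim\mathrm{Exp}(\mu_e)$, $e\in E$, be mutually independent, and put
\begin{equation}
\tDelta_v=\tDelta_\src+\min_{P\in\mathcal{P}(\src\to v)}\sum_{e\in P}S_e\,,\qquad v\neq\src\,.
\end{equation}
Then, for each $v\in V$, the stationary age $\Delta_v$ has the same distribution as $\tDelta_v$. Consequently, at any destination $d$,
\begin{equation}\label{eq:mean}
\E[\Delta_d]=\frac1\lambda+\E\left[\min_{P\in\mathcal{P}(\src\to d)}\sum_{e\in P}S_e\right].
\end{equation}
\end{Theorem}

As in \cite{NIA}, we treat packet generation as one more edge. Add a node $\src'$ with $g_{\src'}(t)=t$, so that its age is always zero, and an edge $(\src',\src)$ with rate $\mu_{\src'\src}=\lambda$ and weight $S_{\src'\src}=\tDelta_\src$. Call the enlarged graph $(V',E')$ and set $\tDelta_{\src'}=0$. For a nonempty $A\subseteq V'$, let $\Delta_A(t)$, $\Delta_A$ and $\tDelta_A$ be the minima over $v\in A$ of $\Delta_v(t)$, $\Delta_v$ and $\tDelta_v$. Thus $\tDelta_A$ is the smallest total weight of a path from $\src'$ to $A$.

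We prove the following statement. It contains both Theorem~\ref{thm:main} and its extension to sets \cite[Thm.~2]{NIA}, in the finite-time form of \cite{MM}.

\begin{Theorem}\label{thm:sets}
For every SSN, every initial state and every nonempty $A\subseteq V'$,
\begin{equation}\label{eq:finite}
\Pr[\Delta_A(t)\le x]=\Pr[\tDelta_A\le x]\qquad\text{whenever }0\le x<t\,.
\end{equation}
In particular, $\Delta_A$ and $\tDelta_A$ have the same distribution.
\end{Theorem}

\subsection{Description of the network by clocks}

We use the standard description of the model by Poisson clocks, from which \cite{NIA} and \cite{MM} also start.\footnote{Once $u$ holds a packet, an edge $e$ leaving $u$ is always in service, and it completes services at rate $\mu_e$ whether or not preemptions occur. While $u$ is empty, a ring of the clock of $e$ has no effect in \eqref{eq:update}.} The edges $e\in E'$ carry independent Poisson processes $\Pi_e\subset\R$ of rates $\mu_e$. When the clock of $(u,w)$ rings at a time $r>0$, the node $w$ sets
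\begin{equation}\label{eq:update}
g_w(r)=\max\{g_w(r^-),\,g_u(r)\}\,.
\end{equation}
The timestamps in $V$ are otherwise constant. We discard the null event on which two clocks ring together. The weights $(S_e)_{e\in E'}$ are taken to be independent of the clocks.

\subsection{Journeys}

Fix a set $F\subseteq E'$, and picture a traveler who moves along directed edges under three rules:
\begin{itemize}
\item An edge $e\notin F$ is a \emph{clock edge}. It is crossed instantly, but only at a time in $\Pi_e$.
\item An edge $e\in F$ is a \emph{delay edge}. It can be entered at any time, and crossing it takes time $S_e$.
\item The traveler may wait at any node for any length of time.
\end{itemize}
A \emph{journey from $a$ to $b$ during $[s,t]$} is such a motion, with finitely many crossings (possibly none), that is at $a$ at time $s$ and at $b$ at time $t$. For a fixed nonempty $A\subseteq V'$ and fixed times $0<s\le t$, define the event\footnote{It is measurable: it occurs if and only if, along one of the finitely many simple paths from $\src'$ to $A$, taking each edge at the first opportunity after time $s$ (inclusive) brings the traveler to the end by time $t$.}
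\begin{equation}
R_F=\{\text{there is a journey from $\src'$ to a node of $A$ during $[s,t]$}\}\,.
\end{equation}
The two extreme choices of $F$ give the two sides of \eqref{eq:finite}.

\begin{Lemma}\label{lem:ends}
We have $R_\varnothing=\{\Delta_A(t)\le t-s\}$ and $R_{E'}=\{\tDelta_A\le t-s\}$.
\end{Lemma}

\begin{proof}
Let $F=\varnothing$. The inequality $\Delta_A(t)\le t-s$ says that some $v\in A$ has $g_v(t)\ge s$. Since $s>0$, the packet held by such a node is not an initial packet. It was at $\src'$ at time $g_v(t)\geq s$, and its route to $v$ is a journey. Conversely, throughout a journey from $\src'$ during $[s,t]$, the node occupied by the traveler has timestamp at least $s$. This is true at the start, and it is preserved by waiting and, by \eqref{eq:update}, by crossing an edge.

For $F=E'$, the time needed to follow a path is its total weight, which gives the second identity.
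\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:sets}}

It remains to pass from one extreme to the other.

\begin{Lemma}\label{lem:swap}
For every $F\subseteq E'$ and every $e\in E'\setminus F$, we have $\Pr[R_F]=\Pr[R_{F\cup\{e\}}]$.
\end{Lemma}

\begin{proof}
Write $e=(u,w)$, and condition on the clocks and weights of all the other edges. This fixes the journeys that avoid $e$, and these are the same for $F$ and for $F\cup\{e\}$. If one of them goes from $\src'$ to $A$ during $[s,t]$, then both events occur. Assume that none does, and let
\begin{align*}
I&=\{r\in[s,t]:\ \text{some journey avoiding $e$ goes from $\src'$ to $u$ during $[s,r]$}\}\,,\\
J&=\{r\in[s,t]:\ \text{some journey avoiding $e$ goes from $w$ to $A$ during $[r,t]$}\}\,.
\end{align*}
Because waiting is allowed, $I$ is a final segment of $[s,t]$ and $J$ is an initial segment. Hence $W=I\cap J$ is a fixed, possibly empty, interval. Let $\ell$ be its length.

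A journey from $\src'$ to $A$ during $[s,t]$ must now use $e$. After replacing its cycles by waiting, it uses $e$ exactly once. So such a journey exists if and only if $e$ can be entered at a time $r\in I$ and left at a time $r'\in J$. As $r\le r'$, this is the same as asking that $r,r'\in W$. Therefore:
\begin{itemize}
\item If $e$ is a clock edge, there is no journey exactly when $\Pi_e\cap W=\varnothing$.
\item If $e$ is a delay edge, there is no journey exactly when $S_e>\ell$, up to the null event $S_e=\ell$.
\end{itemize}
Since $\Pi_e$ and $S_e$ are independent of the other edges, \eqref{eq:void} shows that both conditional probabilities equal $\exp(-\mu_e\ell)$. Averaging over the other edges proves the lemma.
\end{proof}

Given $0\le x<t$, take $s=t-x$. Adding the edges to $F$ one by one, we get from Lemmas~\ref{lem:ends} and~\ref{lem:swap} that
\begin{equation}
\Pr[\Delta_A(t)\le x]=\Pr[R_\varnothing]=\Pr[R_{E'}]=\Pr[\tDelta_A\le x]\,,
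\end{equation}
which is \eqref{eq:finite}. If the network starts from its stationary distribution, the left-hand side equals $\Pr[\Delta_A\le x]$ for all $t$, and $x\ge0$ is arbitrary. This proves Theorem~\ref{thm:sets}. Theorem~\ref{thm:main} is the case $A=\{v\}$, and \eqref{eq:mean} follows by taking expectations. \hfill$\square$

\begin{Remark}
The proof treats one set $A$ and one threshold $x$ at a time. It does not identify the joint distributions of $(\Delta_v)_{v\in V}$ and $(\tDelta_v)_{v\in V}$, which in general differ \cite[Remark~1]{NIA}.
\end{Remark}

\section{Examples}

We show what the interval $W$ looks like in the two basic layouts of \cite{NIA}. In both, $x=t-s$, and all edges other than $e$ are delay edges.

\subsection{Serial Cascade}

Let the enlarged network be a path with edges $e_0,\ldots,e_n$, let $A$ consist of its last node, and take $e=e_k$. Then
\begin{equation}
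W=\Big[\,s+\sum_{j<k}S_{e_j}\,,\ t-\sum_{j>k}S_{e_j}\Big]\,,\qquad \ell=\Big(x-\sum_{j\neq k}S_{e_j}\Big)^+ .
\end{equation}
A clock on $e$ rings in $W$ with the conditional probability that $S_{e_0}+\cdots+S_{e_n}\le x$. This sum is the age distribution found in \cite{YatesMoments}.

\subsection{Triangle}

Let $E=\{(\src,d),(\src,v),(v,d)\}$, $A=\{d\}$ and $e=(\src,v)$. The edge $e$ matters only if the direct route is too slow, that is, if $S_{\src'\src}+S_{\src d}>x$. In that case $W=[s+S_{\src'\src}\,,\,t-S_{vd}]$. With either type of edge at $e$, we obtain
\begin{equation}
\Pr[\Delta_d>x]=\E\Big[\mathbf{1}_{\{S_{\src'\src}+S_{\src d}>x\}}\exp\big(-\mu_{\src v}(x-S_{\src'\src}-S_{vd})^+\big)\Big]\,.
\end{equation}

\section{Application to non-Poisson clocks}

The rule \eqref{eq:update} makes sense for clocks that are not Poisson: at each ring, a link instantaneously copies the current packet of its tail. With renewal clocks, this model was studied on lines by Yates \cite{YatesMoments}, on trees by Kaswan and Ulukus \cite{KU}, and on rings by Srivastava and Ulukus \cite{SU}. For stationary clocks, the proof above covers every SSN.

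\begin{Theorem}\label{thm:general}
Let the timestamps in an SSN follow \eqref{eq:update}, where $(\Pi_e)_{e\in E'}$ are independent stationary point processes on $\R$, each almost surely locally finite and unbounded in both directions. Let $(S_e)_{e\in E'}$ be independent, with $S_e$ distributed as the time elapsed at $0$ since the last point of $\Pi_e$. Let $\tDelta_A$ be the smallest total weight of a path from $\src'$ to $A$. Then \eqref{eq:finite} holds for every initial state and every nonempty $A\subseteq V'$. In particular, $\Delta_A(t)$ converges in distribution to $\tDelta_A$.
\end{Theorem}

\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

For instance, keep the exponential services, but let the source generate packets according to a stationary renewal process whose interarrival time $X>0$ has finite mean. Then the limiting age distribution is that of Theorem~\ref{thm:main}, except that $\tDelta_\src$ has density $\Pr[X>y]/\E[X]$ for $y\ge0$.

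\section{Conclusion}

The shortest-path formula for the age holds because each edge is needed at most once, within an interval determined by the other edges, and because a Poisson clock and an exponential delay serve a given interval with the same probability.

The argument requires the clocks to be independent of one another and of the packets. It therefore does not cover non-exponential services that restart upon preemption, since the completion times of such a link depend on the arrivals at its tail. Nor does it cover several sources competing for the same links.

\appendices

\section{The stationary regime}\label{app:stationary}

This appendix concerns Poisson clocks, and all journeys use clock edges only. For $v\in V$ and $t\in\R$, let
\begin{equation}
\Delta^*_v(t)=\inf\{t-s:\ \text{there is a journey from $\src'$ to $v$ during $[s,t]$}\}\,.
\end{equation}
This is finite, since $v$ is reachable and every clock has rings arbitrarily far in the past. Shifting the clocks in time shifts the process $\Delta^*$. The time shift of independent Poisson processes is measure preserving and ergodic, so $\Delta^*$ is stationary and ergodic. Let $\pi$ be the law of $(\Delta_v^*(0))_{v\in V}$.

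Almost surely there is a finite time $\tau$ such that every $v\in V$ is reached from $\src'$ by a journey during $[1,\tau]$. Lemma~\ref{lem:ends} holds path by path, for all $0<s\le t$ at once. It therefore gives $\Delta_v(t)=\Delta_v^*(t)$ for all $v\in V$ and $t\ge\tau$, whatever the initial state. Hence the law of $(\Delta_v(t))_{v\in V}$ converges to $\pi$ in total variation from every initial distribution. As the ages form a time-homogeneous Markov process, $\pi$ is stationary and is the only stationary distribution.

Finally, if the initial ages are finite, Birkhoff's ergodic theorem applied to $\Delta^*$ shows that $\frac1T\int_0^T\Delta_d(t)\,dt$ converges almost surely to $\E[\Delta_d]$. So \eqref{eq:mean} is also the time-average age.

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

By stationarity, $\Pr[r\in\Pi_e]$ does not depend on $r$. Its integral over $r\in\R$ is the expected Lebesgue measure of $\Pi_e$, which is zero. So a given time is almost surely not a ring. By independence, no two clocks ring together, and Lemma~\ref{lem:ends} holds as before. Moreover, for every $\ell\ge0$ and every interval $W$ of length $\ell$, with or without its endpoints,
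\begin{equation}
\Pr[\Pi_e\cap W=\varnothing]=\Pr[\Pi_e\cap[-\ell,0]=\varnothing]=\Pr[S_e>\ell]\,,
\end{equation}
and $\Pr[S_e=\ell]\le\Pr[-\ell\in\Pi_e]=0$. These are the only distributional facts used in Lemma~\ref{lem:swap}. That lemma therefore holds, with $\Pr[S_e>\ell]$ in place of $\exp(-\mu_e\ell)$, and \eqref{eq:finite} follows. \hfill$\square$

\end{document}
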